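# Hellinger distance bounds and optimal estimation for infinite variance moving averages with arbitrary roots

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a moving average of order $q$ whose innovations have a regularly varying tail of index $\lambda\in(0,2)$. We determine, within constant factors, the Hellinger distance between the laws of $n\ge 8q$ observations under any two coefficient vectors in a bounded set. The roots may lie inside, outside, on or near the unit circle, with any multiplicities. The upper bound requires suitably centered innovations with finite Fisher information for location and scale. We then construct an estimator which uses neither $\lambda$ nor the innovation law and which, under the same conditions, has the best possible rate in every direction, uniformly on bounded sets. For symmetric stable innovations the rate at a simple unit root is $n^{1/\lambda+1/2}$, whereas the Gaussian likelihood gives $n$. Finally, for a known positive density with these properties whose normalized sums converge without centering, we show that the model is locally asymptotically mixed normal at the polynomial $(1-z)^q$.

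## 1. Introduction

### 1.1. The application

Let $(X_t)$ be independent and identically distributed with infinite variance. We observe

$$Y_t=X_t+a_1X_{t-1}+\dots+a_qX_{t-q}\qquad(1\le t\le n)\tag{1.1}$$

and wish to estimate the polynomial $a(z)=1+a_1z+\dots+a_qz^q$.

Kanter [11] asked how fast any estimator of a linear process with infinite variance can converge, and noted the lack of a theory of efficiency for such processes. Using discrimination distance inequalities, he showed that the exponent in the rate $n^{1/\lambda}$ cannot be improved for stationary autoregressions. The same rate is attainable in (1.1) when $a$ has no zero on the unit circle [4, 15].

Zeros on the circle appear whenever a series has been differenced too often. In the basic case $Y_t=X_t-\theta X_{t-1}$, with $\theta=1$ and symmetric stable innovations, Davis and Mikosch [6] found that the Gaussian likelihood estimator converges at rate $n$. This is also its rate when the variance is finite, so the advantage of heavy tails seems to be lost at a unit root.

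We show that the whole advantage survives. For symmetric stable innovations and bounded $\theta$, the best rate in the local minimax sense is

$$n^{1/\lambda}\,\min\Big(n,\ \frac1{|1-|\theta||}\Big)^{1/2},\tag{1.2}$$

and one estimator attains it uniformly in $\theta$. We prove the corresponding result for every order and every configuration of roots. There are three steps:

(a) We find a norm on polynomials, depending on $a$ and $n$, which measures how much a single innovation reveals about a change of $a$.

(b) We bound the Hellinger distance above and below in terms of this norm.

(c) We estimate $a$ in this norm by robust regressions around large observations, using windows of geometrically increasing length.

### 1.2. Preliminary definitions

Put $G(x)=P(|X_0|>x)$. We use the following conditions.

**(T)** $G$ is regularly varying at infinity with index $-\lambda$, where $0<\lambda<2$.

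**(C)** $|E(X_0;\,|X_0|\le x)|=O(xG(x))$ as $x\to\infty$.

**(F)** $X_0$ has an absolutely continuous density $f$ with $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.

Condition (T) is assumed throughout, and $c_n>0$ denotes a sequence with $nG(c_n)\to1$. The centering condition (C) holds if $\lambda<1$, if $\lambda>1$ and $EX_0=0$, or if $X_0$ is symmetric. Non-Gaussian symmetric stable laws and Student laws with fewer than two degrees of freedom satisfy all three conditions, with $c_n$ of order $n^{1/\lambda}$.

Let $\mathcal A$ be the set of real polynomials of degree at most $q$ with constant term 1. For $R\ge1$, let $\mathcal A_R$ consist of those whose coefficients are bounded by $R$. We write $P^n_a$ for the law of (1.1), and

$$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2.$$

The distance $H$ does not increase under measurable maps, $H^2$ is subadditive over products, and $|P(E)-Q(E)|\le H(P,Q)$ for every event $E$.

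We identify a Laurent polynomial $p$ with its coefficient sequence $(p_t)$, and write $|\cdot|$ for the Euclidean norm. The norm in step (a) is

$$\|p\|_{a,n}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|p(e^{i\omega})|^2}{M_{a,n}(\omega)^2}\,d\omega,\qquad M_{a,n}(\omega)=\max_{|z-e^{i\omega}|\le1/n}|a(z)|.\tag{1.3}$$

### 1.3. Summary of results

In Sect. 2 we prove that, under (T), (C) and (F),

$$H^2(P_a^n,P_b^n)\asymp\min\big(1,\ nG(1/\|b-a\|_{a,n})\big)\tag{1.4}$$

uniformly in $a,b\in\mathcal A_R$ and $n\ge8q$ (Theorem 2.1). The lower bound needs only (T). For symmetric stable innovations the right side has order $\min(1,n\|b-a\|_{a,n}^\lambda)$.

In Sect. 3 we define an estimator $\hat a_n$ through $O(\log n)$ convex minimizations. It depends only on $q$ and the data. Under (T) alone,

$$c_n\|\hat a_n-a\|_{a,n}=O_P(1)\quad\text{uniformly in }a\in\mathcal A_R\tag{1.5}$$

(Theorem 3.1). Under (C) and (F), no estimator improves on this order in the local minimax sense, even if $f$ is known and the polynomial is known to lie on a given line (Theorem 3.2). If $\zeta$ is a zero of $a$ of order $r$ on the unit circle, then (1.5) estimates the derivative $a^{(k)}(\zeta)$ at rate $c_nn^{r-k-1/2}$ for $0\le k<r$.

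In Sect. 4 we find the limit experiment at $a=(1-z)^q$. We assume there that $f$ is known, is positive and satisfies (F), and that $c_n^{-1}\sum_1^nX_t$ converges in law. The limit is a mixed Gaussian shift (Theorem 4.1). Thus the classical efficiency theory for such experiments applies at this point, and the score test for overdifferencing has a chi-square limit. We do not identify the limit experiment at other polynomials, and we claim only rate optimality for $\hat a_n$.

### 1.4. Relation to previous work

For finite variance, the rate $n$ and the atom at 1 in the limit law of the Gaussian likelihood estimator are treated by Davis and Dunsmuir [5]. Davis and Song [8] consider unit roots in models of higher order. Breidt, Davis, Hsu and Rosenblatt [3] study the Laplace likelihood in the first order model. These last two papers treat the unobserved initial innovations as nuisance quantities, as we do. For infinite variance, the closest work known to us is [6], which concerns the Gaussian likelihood for $q=1$. The rate $c_n$ for M-estimators and likelihood estimators in [1, 4, 15] is obtained with unit roots excluded.

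The rate $c_n\sqrt n$ and a mixed normal limit were found by Knight [12] for M-estimators of an *autoregressive* unit root. There the regressors are observed and the residuals are linear in the parameter. Neither property holds for (1.1). Moreover, the inverse of the filter becomes unstable as a root approaches the circle.

From Kanter [11] we take the plan of comparing $X$ with a linear image $AX$ and converting the resulting inequality into a bound on rates. His inequality (1.14) involves the sum of the $\lambda$-th powers of the off-diagonal entries of $A$. When $\theta$ is compared with 1, this sum has order $n^2|\theta-1|^\lambda$, which only excludes rates beyond $n^{2/\lambda}$. We therefore work with the Hellinger distance and the Euclidean lengths of columns.

The fact that a large innovation leaves a scaled copy of the filter in the data is familiar from Davis and Resnick [7]. The regression criterion we use is Huber's [9].

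## 2. Hellinger distance inequalities

**Conventions.** The letters $C$ and $\kappa$ denote constants, at least 1, which depend only on $q$, $R$ and the innovation law (with its chosen sequence $c_n$). Their values may change. The relation $\asymp$ means equality within such a factor.

For an interval $W$ of integers, $W^+$ is $W$ together with the $q$ preceding integers. We define $T_a:\mathbb R^{W^+}\to\mathbb R^W$ by $(T_ax)_t=\sum_ka_kx_{t-k}$. This map is onto, and its kernel has dimension $q$. Coordinate vectors are denoted by $e_t$. We fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$.

### 2.1. Inequalities for polynomials

**Lemma 2.1.** *Let $a\in\mathcal A_R$ and $1\le m\le n$. For every Laurent polynomial $p$ and every integer $k$,*

$$C^{-1}|p|\le\|p\|_{a,m}\le m^q|p|,\qquad \|z^ka\|_{a,m}\le1,\tag{2.1}$$

$$\|p\|_{a,m}\le\|p\|_{a,n}\le(n/m)^q\|p\|_{a,m}.\tag{2.2}$$

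*If $p$ is a polynomial of degree at most $q$, then*

$$M_{p,m}(\omega)\le C\sqrt m\,\|p\|_{a,m}\,M_{a,m}(\omega).\tag{2.3}$$

*Consequently there is $\eta_0>0$ such that the norms $\|\cdot\|_{a,m}$ and $\|\cdot\|_{b,m}$ agree within a factor 2 whenever $b\in\mathcal A$ and $\|b-a\|_{a,m}\le\eta_0m^{-1/2}$.*

*Proof.* The maximum principle, applied to $a(z)/(z-e^{i\omega})^q$ outside the disc in (1.3), gives

$$|a(z)|\le\max(1,m|z-e^{i\omega}|)^q\,M_{a,m}(\omega).$$

This implies (2.2), and also

$$M_{a,m}(\omega')\le(1+m|\omega-\omega'|)^qM_{a,m}(\omega).\tag{2.4}$$

Since $a(0)=1$, we have $1\le M_{a,1}\le C$. Hence $m^{-q}\le M_{a,m}\le C$. Together with $|a(e^{i\omega})|\le M_{a,m}(\omega)$, this gives (2.1).

Next apply Lagrange interpolation to $p$ at the points of the circle with arguments $\omega+(k+u)/((q+1)m)$, $0\le k\le q$. Averaging over $u\in[0,1]$ yields

$$M_{p,m}(\omega)^2\le Cm\int_\omega^{\omega+1/m}|p(e^{i\omega'})|^2d\omega'.$$

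Now (2.3) follows from (2.4). The last assertion follows from (2.3) and $|M_{b,m}-M_{a,m}|\le M_{b-a,m}$. Q.E.D.

The next two lemmas relate $\|p\|_{a,m}$ to the length of solutions of $a*v=p$ on a window of length about $m$.

**Lemma 2.2.** *Let $a,b\in\mathcal A$, and let $W$ have at most $3m$ elements. There is a real square matrix $B$ with $T_b=T_a(I+B)$ whose columns have length at most $C\|b-a\|_{a,m}$.*

*Proof.* Choose $\rho\in[1,1+1/m]$ at distance at least $1/(2(q+1)m)$ from the modulus of each root of $a$. If $\zeta$ is a root and $|z-e^{i\omega}|\le1/m$, then

$$|z-\zeta|\le|\rho e^{i\omega}-\zeta|+2/m\le(4q+5)|\rho e^{i\omega}-\zeta|.$$

Hence $M_{a,m}(\omega)\le C|a(\rho e^{i\omega})|$.

Let $\sum g_kz^k$ be the Laurent expansion of $(b-a)/a$ on $|z|=\rho$. Its coefficients are real, $a*g=b-a$, and Parseval's relation gives

$$\sum g_k^2\rho^{2k}\le C\|b-a\|_{a,m}^2.$$

Put $B_{ts}=g_{t-s}$ for $t,s\in W^+$. Then $T_aB=T_b-T_a$. The bound on the columns holds because $\rho^{|t-s|}\le C$. Q.E.D.

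**Lemma 2.3.** *Let $a\in\mathcal A$ and $m\ge2q$. Let $p$ be a Laurent polynomial with exponents in $[-q,q]$. If a finitely supported sequence $v$ satisfies $(a*v)_t=p_t$ for $|t|\le m$, then $\|p\|_{a,m}\le C|v|$.*

*Proof.* We have $p_t=\chi(t/m)(a*v)_t$ for all $t$. Thus, as a function on the circle, $p$ is the convolution of the product $av$ with $\Phi(\omega)=\sum_t\chi(t/m)e^{it\omega}$. Summation by parts gives $|\Phi(\omega)|\le Cm(1+m|\omega|)^{-q-2}$ on $[-\pi,\pi]$. By (2.4),

$$\frac{|p(e^{i\omega})|}{M_{a,m}(\omega)}\le C\int_{-\pi}^{\pi}\frac{m}{(1+m|\omega'|)^2}\,|v(e^{i(\omega-\omega')})|\,d\omega'.$$

Young's inequality and Parseval's relation complete the proof. Q.E.D.

**Example 2.1.** If $a=1-\theta z$ with $|\theta|\le R$, then $M_{a,n}(\omega)=|1-\theta e^{i\omega}|+|\theta|/n$. Therefore

$$\|z\|_{a,n}^2\asymp\min\big(n,\ |1-|\theta||^{-1}\big).$$

**Example 2.2.** Fix $a$, and let its zeros $\zeta$ on the unit circle have orders $r_\zeta$. For polynomials $p$ of degree at most $q$, with constants now depending on $a$,

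$$\|p\|_{a,n}\asymp|p|+\sum_\zeta\ \sum_{0\le k<r_\zeta}n^{r_\zeta-k-1/2}\,|p^{(k)}(\zeta)|.\tag{2.5}$$

Indeed $M_{a,n}(\omega)\asymp\prod_\zeta(|e^{i\omega}-\zeta|+1/n)^{r_\zeta}$. The upper bound follows by expanding $p$ about each $\zeta$. The lower bound follows from (2.1), (2.3) and Cauchy's estimate for $p^{(k)}(\zeta)$.

### 2.2. Inequalities for independent random variables

We use these consequences of the theorems of Potter and Karamata [2]. For $u\ge1$,

$$G(ux)\ge C^{-1}u^{-2}G(x),\qquad E(X_0^2;|X_0|\le x)\le Cx^2G(x)\qquad(x>0),\tag{2.6}$$

$$G(ux)\le Cu^{-\lambda/2}G(x)\qquad(x\text{ bounded away from }0).\tag{2.7}$$

Also $nG(c_n)\asymp1$. Since $c_n$ is regularly varying with index $1/\lambda>1/2$, there is $\gamma>0$ such that

$$c_m/c_n\le C(m/n)^{1/2}\quad(m\le n),\qquad c_n\ge C^{-1}n^{1/2+\gamma}.\tag{2.8}$$

We call the innovations *symmetrized* if each is the difference of two independent copies of a variable satisfying (T). Symmetrization multiplies the tail asymptotically by 2, so it preserves (T). It also ensures that $\beta=P(|X_0|\le\frac12)>0$.

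Let $X$ be a vector of $N$ symmetrized innovations, and let $B$ be a matrix whose $N$ columns have length at most $d$. Truncation at $K/d$, Chebyshev's inequality and (2.6) give

$$P(|BX|>K)\le CNG(K/d).\tag{2.9}$$

Let $\psi(x)=\max(-1,\min(1,x))$ and $\varphi(x)=\int_0^x\psi$. Our regressors may be concentrated on a few coordinates or spread over all of them, depending on the roots. We therefore need a bound for Huber's estimator which is uniform over designs.

**Lemma 2.4.** *Let $X$ be a vector of $N$ symmetrized innovations, let $V\subset\mathbb R^N$ be a subspace of dimension at most $r=2q+2$, and let $K\ge1$. There is a compact set $\mathcal T$ with $P(X\notin\mathcal T)\le C/K$ for which the following hold, with $\Lambda=CK^\kappa$.*

(i) *If $x\in\mathcal T$ and $|w|\le K$, then every minimizer $v\in V$ of $\sum_t\varphi(x_t+w_t+v_t)$ has $|v|\le\Lambda$.*

(ii) *If $x,x'\in\mathcal T$, $|w|\le K$ and $x'+w-x\in V$, then $|x'+w-x|\le2\Lambda$.*

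*Proof.* Put $\eta=\beta/(16K^2)$ and $D=(K\eta^{-2})^{2/\lambda}$. Let $J$ be the set of $t$ for which the projection of $e_t$ on $V$ has length greater than $\eta$. Then $J$ has at most $r\eta^{-2}$ elements.

Let $V_1$ consist of the restrictions to $J^c$ of vectors in $V$. Let $V_2$ be spanned by the coordinatewise products of pairs of vectors in $V_1$. Their dimensions are at most $r$ and $r^2$. Consider three conditions on $x$:

- the projection of $(\psi(x_t))_{t\notin J}$ on $V_1$ has length at most $K$;
- the projection of $(1\{|x_t|\le\frac12\}-\beta)_{t\notin J}$ on $V_2$ has length at most $K$;
- $|x_t|\le D$ for all $t\in J$.

The probability that $X$ violates one of them is at most $(r+r^2)K^{-2}+r\eta^{-2}G(D)\le C/K$. By inner regularity we can choose a compact set $\mathcal T$ of the required probability on which all three hold.

Let $u\in V$ be a unit vector, and let $y$ be the length of its restriction to $J^c$. Suppose $s\ge8r\eta^{-2}(D+K+1)$. We show that the derivative of the criterion along this ray,

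$$\sum_tu_t\,\psi(x_t+w_t+su_t),\tag{2.10}$$

is positive.

For $t\in J$, the summand equals $|u_t|$ if $s|u_t|\ge D+K+1$. In every case it is at least $|u_t|-2(D+K+1)/s$. These terms therefore contribute at least $1-y-\frac14$.

For $t\notin J$ we have $|u_t|\le\eta$. Since $\psi$ is nondecreasing and 1-Lipschitz, we may remove $w_t$ at a cost $|u_tw_t|$ and then reduce $s$ to $1/(2\eta)$. The summand is thus at least

$$u_t\psi(x_t)+\frac{u_t^2}{2\eta}\,1\{|x_t|\le\tfrac12\}-|u_tw_t|.$$

The vector $(u_t^2)_{t\notin J}$ lies in $V_2$ and has length at most $\eta y$. These terms therefore contribute at least $\beta y^2/(2\eta)-3Ky$.

Consequently (2.10) is at least

$$\frac34-4Ky+\frac{\beta y^2}{2\eta}\ \ge\ \frac34-\frac{8K^2\eta}{\beta}=\frac14.$$

This proves (i). For (ii), note that minimizers exist by coercivity. If $v$ is a minimizer for $x$, then $v-(x'+w-x)$ is one for $x'+w$. Apply (i) to both. Q.E.D.

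**Lemma 2.5.** *Assume (C) and (F). Let $X$ be a vector of $N$ innovations, and let $B$ be an $N\times N$ matrix whose columns have length at most $d$. Then*

$$H^2((I+B)X,\,X)\le CNG(1/d).\tag{2.11}$$

*Proof.* Put $L=1/d$ and $\varepsilon=NG(L)$. We may assume that $\varepsilon$ is smaller than a fixed constant. Then $L\ge2$, and (2.6) gives $Nd^2\le C\varepsilon\le\frac14$. In particular $B$ has operator norm at most $\frac12$.

Let $\tilde f$ be the density proportional to $f(x)\chi(x/L)^2$, and let $\tilde X$ have $N$ independent coordinates with this density. Since $\int|f-\tilde f|\le2G(L/2)$, we have $H^2(X,\tilde X)\le C\varepsilon$. By the triangle inequality it is enough to prove (2.11) for $\tilde X$.

Put $\mu=E\tilde X_t$ and $\ell_t=-(\tilde f'/\tilde f)(\tilde X_t)$. From (C), (F), (2.6) and integration by parts,

$$|\mu|\le CLG(L),\qquad E\tilde X_t^2\le CL^2G(L),$$

$$E(1+\tilde X_t^2)\ell_t^2\le C,\qquad E\ell_t=0,\qquad E\ell_t\tilde X_t=1.$$

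The square root of the density of $\tilde X$ has compact support and a square integrable weak gradient. Hence the square root of the density of $(I+sB)\tilde X$ is a continuously differentiable curve in $L^2$ for $0\le s\le1$. Put $\Gamma=(I+sB)^{-1}B$. The squared speed of the curve is one quarter of the second moment of $\sum_{t,u}\Gamma_{tu}\ell_t\tilde X_u-\operatorname{tr}\Gamma$, which equals

$$\sum_t\Gamma_{tt}(\ell_t\tilde X_t-1)+\sum_{t\ne u}\Gamma_{tu}\ell_t(\tilde X_u-\mu)+\mu\sum_t\ell_t\sum_{u\ne t}\Gamma_{tu}.$$

The columns of $\Gamma$ have length at most $2d$. In the middle sum, terms belonging to different unordered pairs are orthogonal. The three sums therefore have second moments at most

$$CNd^2,\qquad CNd^2L^2G(L),\qquad C\mu^2N^2d^2.$$

These are bounded by $C\varepsilon$, $C\varepsilon$ and $C\varepsilon^2$. Integrating the speed over $s$ proves the lemma. Q.E.D.

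### 2.3. Moving averages

**Theorem 2.1.** *Let $a,b\in\mathcal A_R$ be distinct, and put $\pi_n=nG(1/\|b-a\|_{a,n})$. Under (T),*

$$H^2(P^n_a,P^n_b)\ge C^{-1}\min(1,\pi_n)\qquad(n\ge8q).\tag{2.12}$$

*If (C) and (F) also hold, then*

$$H^2(P^n_a,P^n_b)\le C\min(1,\pi_n)\qquad(n\ge1).\tag{2.13}$$

*Proof.* Take $W=[1,n]$, and let $B$ be given by Lemma 2.2 with $m=n$. The two measures are the laws of $T_aX$ and $T_a(I+B)X$. Thus (2.13) follows from Lemma 2.5 and (2.6).

For (2.12) we make two reductions. Taking the difference of two independent samples increases $H^2$ by at most a factor 2, so we may assume that the innovations are symmetrized. We may also assume that $\pi_n\le8q$. Indeed $\pi_{8q}\le8q$, and $\pi_{k+1}\le C\pi_k$ by (2.2) and (2.6). If $\pi_n>8q$, there is therefore $k\in[8q,n)$ with $C^{-1}\le\pi_k\le8q$, and we can discard all but $k$ observations.

Write $d=\|b-a\|_{a,n}$. If $d>1$, then $nG(1)\le8q$, so $n$ is bounded. By (2.1) it follows that $d\le C$ in every case. Hence (2.7) gives

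$$nG(K/d)\le CK^{-\lambda/2}\qquad(K\ge1).\tag{2.14}$$

Let $m=\lfloor n/4\rfloor$. For each of the at least $n/2$ indices $j\in(m,n-m]$, put

$$U_j=\ker T_a+\operatorname{span}(e_{j-q},\dots,e_j),\qquad V_j=U_j+\mathbb R\,Be_j.$$

We claim that, for a constant $C_0$,

$$\operatorname{dist}(Be_j,U_j)\ge d/C_0.\tag{2.15}$$

If $v\in Be_j+U_j$, then $T_av=z^jp$, where $p=b-a-\tau a$ and $\tau=\sum_{k=0}^q\tau_kz^{-k}$. Lemma 2.3 and (2.2) give $\|p\|_{a,n}\le C|v|$. Since $b-a$ contains only positive powers of $z$, the coefficients $p_{-q},\dots,p_0$ determine $\tau$ through a triangular system with bounded entries and diagonal $-1$. By (2.1), $|\tau_k|\le C|v|$. Therefore

$$d\le\|p\|_{a,n}+\sum_k|\tau_k|\le C|v|,$$

which is (2.15).

We now build a test. Let $K$ be a large constant, to be fixed below. Let $\mathcal T_j$ and $\Lambda$ be given by Lemma 2.4 for $V_j$, and put $L=C_0\Lambda/d\ge K/d$. Define

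$$\mathcal S_j=\{y:\ |y_j|>L,\ y\notin T_a(\mathcal T_j+U_j)\},\qquad\mathcal S=\bigcup_j\mathcal S_j.$$

Let $X^{(j)}$ be $X$ with the coordinates $j-q,\dots,j$ replaced by independent copies. It has the law of $X$, it is independent of $Y_j$, and $X-X^{(j)}\in U_j$.

If $Y=T_aX$ lies in $\mathcal S_j$, then $|Y_j|>L$ and $X^{(j)}\notin\mathcal T_j$. Since $P(|Y_j|>L)\le CG(L)$, independence gives

$$P_a^n(\mathcal S)\le CnG(L)/K.\tag{2.16}$$

Now let $Y=T_bX$, and put $w=B(X-X_je_j)$. Let $E_j$ be the event that

$$|X_j|>2L,\qquad X^{(j)}\in\mathcal T_j,\qquad|w|\le K,\qquad|Y_j-X_j|\le L.$$

The last three conditions are jointly independent of $X_j$. By Lemma 2.4, (2.9) and (2.14), they hold with probability at least $\frac12$ when $K$ is large.

On $E_j$ we have $|Y_j|>L$. Suppose that also $Y\in T_a(\mathcal T_j+U_j)$. Since $Y=T_a(X+w+X_jBe_j)$, there would be $x\in\mathcal T_j$ and $u\in U_j$ with

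$$X^{(j)}+w-x=u-X_jBe_j\in V_j.$$

This vector has length at most $2\Lambda$ by Lemma 2.4(ii), and length greater than $2Ld/C_0=2\Lambda$ by (2.15). This contradiction shows that $Y\in\mathcal S_j$ on $E_j$.

For large $K$, (2.14) gives $nG(L)\le\frac14$. By Bonferroni's inequality,

$$P_b^n(\mathcal S)\ge\tfrac14nG(L)-\tfrac12(nG(L))^2\ge\tfrac18nG(L).$$

Fix $K$ so large that (2.16) also gives $P_a^n(\mathcal S)\le\frac14P_b^n(\mathcal S)$. Then

$$H^2(P_a^n,P_b^n)\ge\Big(\sqrt{P_b^n(\mathcal S)}-\sqrt{P_a^n(\mathcal S)}\Big)^2\ge\tfrac1{32}nG(L)\ge C^{-1}\pi_n,$$

where the last step uses (2.6). Q.E.D.

## 3. Parameter estimation for moving average processes

### 3.1. Conventions and the estimator

We first symmetrize the data. With $n'=\lfloor n/2\rfloor$, the differences $Y_t-Y_{t+n'}$, $1\le t\le n'-q$, follow (1.1) with the same polynomial and with independent symmetrized innovations. By (2.2) and regular variation, this changes $c_n\|\cdot\|_{a,n}$ by a bounded factor. In defining and analyzing the estimator we therefore assume that the innovations are symmetrized.

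**Definition 3.1.** Let $Y_1,\dots,Y_N$ be a segment of the data, let $2q\le m\le N/4$, and let $b\in\mathcal A$. The *update* $b'$ of $b$ is computed as follows.

1. Let $t^*$ be the first maximizer of $|Y_t|$ over $m+q<t\le N-m$. Let $j$ be the least $t\in[t^*-q,t^*]$ with $Y_t^2\ge|Y_{t^*}|$, or $t^*$ if there is none. Put $W=[j-m,j+m]$.
2. Let $\hat x\in\mathbb R^{W^+}$ minimize $\sum_t\varphi(x_t)$ subject to $(T_bx)_t=Y_t$ for all $t\in W\setminus[j,j+q]$. If there are several minimizers, take the one of least length.
3. Put $\hat p_k=Y_{j+k}-(T_b\hat x)_{j+k}$ for $0\le k\le q$. Set $b'=\hat p/\hat p_0$, or $b'=b$ if $\hat p_0=0$.

The first step locates a large innovation. The second reconstructs the other innovations in the window, using $b$. The third subtracts their contribution, leaving approximately a multiple of $a$.

**Definition 3.2.** For $i\ge8$, put $n_i=\lfloor n/i^2\rfloor$ and $m_i=\lfloor n2^{-i}\rfloor$, so that $m_i\le n_i/4$. Let $i^*$ be the largest $i$ with $m_i\ge2q$. Choose segments of lengths $n_8,\dots,n_{i^*}$, separated by gaps of length $q$. Start with the constant polynomial 1, and update it for $i=i^*,i^*-1,\dots,8$, using segment $i$ and $m=m_i$. The result is $\hat a_n$.

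The segments fit into the sample for large $n$; for other $n$ we put $\hat a_n=1$. They are independent because of the gaps.

### 3.2. The rate of convergence

The next lemma shows that one update turns an error of order $1/c_m$ into an error of order $1/c_N$.

**Lemma 3.1.** *There are constants $C_1,\kappa_1$ with the following property. Let $a,b\in\mathcal A_R$ and $2q\le m\le N/4$. Suppose that either $m<4q$ or $\|b-a\|_{a,m}\le\eta_0m^{-1/2}$. If*

$$K\ge\max(1,\ c_m\|b-a\|_{a,m}),\qquad N\ge C_1K^{\kappa_1},$$

*then, with $P^N_a$ probability at least $1-C_1/K$,*

$$c_N\|b'-a\|_{a,m}\le C_1K^{\kappa_1}.\tag{3.1}$$

*Proof.* By Lemma 2.1, the norms $\|\cdot\|_{a,m}$ and $\|\cdot\|_{b,m}$ agree within a constant factor. Put

$$L=c_NK^{-2/\lambda},\qquad K_1=K^{1+4/\lambda},\qquad K_2=KK_1^{2/\lambda},\qquad R'=(q+1)R.$$

By (2.8), a suitable choice of $C_1$ and $\kappa_1$ makes $L$ exceed any prescribed quantity of the form $CK^\kappa$. We use this without further comment. From (2.6) and (2.7),

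$$C^{-1}K\le NG(L)\le CK^{4/\lambda}.\tag{3.2}$$

For $m<s\le N-m$, consider the window $W=[s-m,s+m]$. Lemma 2.2 gives a matrix $B$ with $T_a=T_b(I+B)$ and columns of length at most $CK/c_m$. Let

$$V=\{v\in\mathbb R^{W^+}:\ (T_bv)_t=0\text{ for }t\in W\setminus[s,s+q]\}.$$

This space has dimension $2q+1$. Let $\mathcal T$ and $\Lambda=CK_2^\kappa$ be given by Lemma 2.4 for $V$ and $K_2$.

Let $X^{(s)}$ be the vector of innovations on $W^+$, with $X_s$ replaced by an independent copy. Call $s$ *good* if

$$|X^{(s)}_t|\le K_2\ \text{ for }|t-s|\le2q,\qquad|BX^{(s)}|\le K_2,\qquad X^{(s)}\in\mathcal T.$$

This event is independent of $X_s$. By (2.7), (2.9) and Lemma 2.4, it fails with probability at most

$$CG(K_2)+CmG(c_mK_2/(CK))+C/K_2\le C/K_1.$$

By (3.2), the following two statements hold together with probability at least $1-C/K$:

- some $s_0\in(m+q,N-m]$ has $|X_{s_0}|>L$;
- every $s\in(m,N-m]$ with $|X_s|>L/(2R')$ is good.

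Indeed, the first fails with probability at most $\exp(-NG(L)/4)$, and the second with probability at most $CNG(L)/K_1$. We work on the event that both hold.

We have $|Y_{t^*}|\ge|Y_{s_0}|\ge L-R'K_2>L/2$. Hence some $s\in[t^*-q,t^*]$ has $|X_s|>L/(2R')$, and this $s$ is good. It follows that

$$|Y_t|\le R'K_2\quad(s-q\le t<s),\qquad|Y_s|\ge|X_s|/2,\qquad|Y_{t^*}|\le R'|X_s|.$$

Thus $Y_t^2<|Y_{t^*}|\le Y_s^2$ for $s-q\le t<s$, and the update selects $j=s$.

Put $\xi=X_j-X^{(j)}_j$ and $w=BX^{(j)}$. Then $|\xi|\ge L/C$, and on $W$ we have

$$Y=\xi z^ja+T_b(X^{(j)}+w).$$

Since $z^ja$ is supported in $[j,j+q]$, the feasible set in the second step is exactly $X^{(j)}+w+V$. By Lemma 2.4(i), $\hat x=X^{(j)}+w+v$ with $v\in V$ and $|v|\le\Lambda$.

Consequently $T_bv=z^j(\xi a-\hat p)$ on $W$. Lemma 2.3, applied to $b$, gives

$$\|\hat p-\xi a\|_{a,m}\le C\Lambda.$$

By (2.1), $|\hat p_0-\xi|\le C\Lambda\le|\xi|/2$. Finally,

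$$b'-a=\frac{(\hat p-\xi a)+(\xi-\hat p_0)a}{\hat p_0}.$$

Since $\|a\|_{a,m}\le1$, we obtain $\|b'-a\|_{a,m}\le C\Lambda/L$, which is (3.1). Q.E.D.

**Theorem 3.1.** *For every innovation law satisfying (T) and every $R$,*

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{a\in\mathcal A_R}P_a^n\big(c_n\|\hat a_n-a\|_{a,n}>K\big)=0.$$

*Proof.* We use the constants of Lemma 3.1 for $\mathcal A_{R+1}$. Let $b^{(i)}$ be the output of stage $i$. Given numbers $K_i\ge1$, say that stage $i$ *succeeds* if

$$c_{n_i}\|b^{(i)}-a\|_{a,m_i}\le C_1K_i^{\kappa_1}.$$

We have $m_i\le3m_{i+1}$ and $m_i\le n_{i+1}$. If stage $i+1$ succeeds, then (2.2) and (2.8) give

$$c_{m_i}\|b^{(i+1)}-a\|_{a,m_i}\le3^q\frac{c_{m_i}}{c_{n_{i+1}}}\,C_1K_{i+1}^{\kappa_1}\le C_2\,i\,2^{-i/2}K_{i+1}^{\kappa_1}.\tag{3.3}$$

Fix $i_0>8$ so large that $C_2\,i\,2^{-i/2}(i+1)^{2\kappa_1}\le i^2$ for all $i\ge i_0$. Put $K_i=i^2$ for $i\ge i_0$. For $i=i_0-1,\dots,8$, put

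$$K_i=\max\big(i_0^2,\ C_2\,i\,2^{-i/2}K_{i+1}^{\kappa_1}\big).$$

These numbers do not depend on $n$ or $a$, and the right side of (3.3) is always at most $K_i$.

We check the other hypotheses of Lemma 3.1 for large $n$. Since $i^*=O(\log n)$, we have $\max_{i\le i^*}K_i=O(\log^2n)$ and $n_i\ge n/(C\log^2n)$. Hence $n_i\ge C_1K_i^{\kappa_1}$ at every stage.

At the first stage, $m_{i^*}<4q$ and $c_{m_{i^*}}\|1-a\|_{a,m_{i^*}}\le C\le K_{i^*}$. At a later stage $i$, the success of stage $i+1$ and (2.8) imply

$$\sqrt{m_i}\,\|b^{(i+1)}-a\|_{a,m_i}\le C\sqrt n\,K_{i+1}^{\kappa_1}/c_{n_{i+1}}\to0,$$

uniformly in $i$ and $a$. By (2.1), this also puts $b^{(i+1)}$ in $\mathcal A_{R+1}$.

We can therefore apply the lemma at each stage, conditionally on the segments already used. The probability that some stage fails is at most $C_1\sum_iK_i^{-1}\le3C_1/i_0$. If all stages succeed, then

$$c_n\|\hat a_n-a\|_{a,n}\le CK_8^{\kappa_1},$$

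because $n_8$ and $m_8$ have order $n$. Since $i_0$ can be taken arbitrarily large, the theorem follows. Q.E.D.

In the converse, the innovations are no longer assumed to be symmetrized.

**Theorem 3.2.** *Assume (T), (C) and (F), and fix $R$. For each $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $n\ge1$ and $a\in\mathcal A_R$. Let $p$ be a real polynomial of degree at most $q$ with $p(0)=0$ and $c_n\|p\|_{a,n}=1$. Then every real statistic $U$ satisfies*

$$\inf_{|h|\le1}P^n_{a+hp}(|U-h|\le\eta)\le\varepsilon.$$

*Proof.* By (2.1), the polynomials $a+hp$, $|h|\le1$, lie in a fixed bounded set. By (2.13) and (2.7),

$$H^2(P^n_{a+hp},P^n_a)\le CnG(c_n/|h|)\le C|h|^{\lambda/2}.$$

Take an integer $k\ge2/\varepsilon$, and put $h_l=3\eta l$ for $1\le l\le k$. For small $\eta$ we have $h_l\le1$ and $H(P^n_{a+h_lp},P_a^n)\le\varepsilon/2$ for every $l$.

The events $\{|U-h_l|\le\eta\}$ are disjoint, so one of them has $P^n_a$ probability at most $\varepsilon/2$. Its probability under $P^n_{a+h_lp}$ is then at most $\varepsilon$. Q.E.D.

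**Remark 3.1.** Theorems 3.1 and 3.2, together with Example 2.1, give (1.2). Combining Theorem 3.1 with (2.5) gives the rates for multiple roots stated in Sect. 1.3. For instance, with Cauchy innovations and $a=(1-z)^2$, the value $a(1)$ is estimated at rate $n^{5/2}$ and the derivative $a'(1)$ at rate $n^{3/2}$.

## 4. The limit experiment for an overdifferenced series

In this section $a=(1-z)^q$. We parametrize all of $\mathcal A$ by $h\in\mathbb R^q$, with the scaling indicated by (2.5):

$$a[h](z)=(1-z)^q+\sum_{k=1}^q\frac{h_k}{c_nn^{k-1/2}}\,z(1-z)^{q-k}.\tag{4.1}$$

We assume that (F) holds with $f>0$, and that $c_n^{-1}\sum_1^nX_t$ converges in law. Let $S_1$ be the corresponding $\lambda$-stable Lévy process on $[0,1]$. Put $S_{k+1}(u)=\int_0^uS_k$ and $S=(S_1,\dots,S_q)^{\top}$. Let $S^\perp$ be obtained by subtracting from each component its $L^2[0,1]$ projection on the polynomials of degree less than $q$. With $\mathcal I=\int f'^2/f$, define

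$$J=\mathcal I\int_0^1S^\perp(u)S^\perp(u)^{\top}du.\tag{4.2}$$

This matrix is almost surely positive definite. Otherwise $h^\top S$ would be a polynomial for some $h\ne0$. Let $k$ be the least index with $h_k\ne0$. Differentiating $k-1$ times would show that $S_1$ is continuous, whereas it has jumps.

For a vector $x$, write $f(x)=\prod_tf(x_t)$. Put $\ell_t=-(f'/f)(X_t)$ and

$$Q(w)=\exp\big(-\langle\ell,w\rangle-\tfrac12\mathcal I|w|^2\big).$$

A random vector $w$ is *predictable* if each $w_t$ is a function of $(X_s)_{s<t}$. The following expansion is the standard one of Le Cam's theory, and we include the argument.

**Lemma 4.1.** *If $w$ is predictable, $|w|=O_P(1)$ and $\max_t|w_t|=o_P(1)$, then*

$$\log\big(f(X+w)/f(X)\big)=\log Q(w)+o_P(1).$$

*Proof.* By stopping, we may assume that $|w|$ is bounded and that $\max|w_t|$ is bounded by a deterministic null sequence. Put $\xi_t=(f(X_t+w_t)/f(X_t))^{1/2}-1$, and let $E_{t-1}$ denote expectation given the past. Since translation of $\sqrt f$ is differentiable in $L^2$, we have uniformly

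$$E_{t-1}(\xi_t+\tfrac12w_t\ell_t)^2=o(w_t^2),\qquad E_{t-1}\xi_t=-\tfrac12E_{t-1}\xi_t^2=-\tfrac18\mathcal Iw_t^2+o(w_t^2).$$

Orthogonality of martingale differences gives

$$\sum\xi_t=-\tfrac12\langle\ell,w\rangle-\tfrac18\mathcal I|w|^2+o_P(1).$$

Truncating $\ell_t$ gives $\sum\xi_t^2=\frac14\mathcal I|w|^2+o_P(1)$ and $\max|\xi_t|=o_P(1)$. Now expand $2\sum\log(1+\xi_t)$. Q.E.D.

**Theorem 4.1.** *Assume (T) and (F), that $f>0$, and that $c_n^{-1}\sum_1^nX_t$ converges in law. There are a vector $\Delta_n$ and a symmetric matrix $J_n$, computed from $f$ and $Y_1,\dots,Y_n$, such that under $P^n_a$, for every $h\in\mathbb R^q$,*

$$\log\frac{dP^n_{a[h]}}{dP^n_a}=h^\top\Delta_n-\tfrac12h^\top J_nh+o_P(1).\tag{4.3}$$

*Moreover $(\Delta_n,J_n)\xrightarrow{d}(J^{1/2}\mathcal N,J)$, where $\mathcal N$ is a standard normal vector independent of $J$.*

*Proof.* Fix $h$, and let $X=(X_{1-q},\dots,X_n)$. Let $B$ be the lower triangular Toeplitz matrix formed from the power series of $(a[h]-a)/a$. Its diagonal is zero and its entries are $O(c_n^{-1}n^{-1/2})$. Thus its operator norm is $O(\sqrt n/c_n)\to0$. Also $T_{a[h]}=T_a(I+B)$ and $\det(I+B)=1$.

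The kernel $\mathcal K$ of $T_a$ consists of the polynomial sequences of degree less than $q$. Integrating over the fibers of $T_a$, we find that the likelihood ratio at $Y=T_aX$ is

$$\mathcal L_n=\frac{\int_{\mathcal K}F_h(v)\,dv}{\int_{\mathcal K}F_0(v)\,dv},\qquad F_h(v)=\frac{f((I+B)^{-1}(X+v))}{f(X)}.\tag{4.4}$$

Put $Z=BX$, and let $Z^\perp$ be its component orthogonal to $\mathcal K$. Since $Z$ is linear in $h$, we can define $\tilde\Delta_n$ and $\tilde J_n$ by

$$h^\top\tilde\Delta_n=\langle\ell,Z^\perp\rangle,\qquad h^\top\tilde J_nh=\mathcal I|Z^\perp|^2.$$

We first find their limit law, and then show that $\mathcal L_n=Q(-Z^\perp)+o_P(1)$.

*The limit law.* We use two published results.

- For i.i.d. pairs whose first components are attracted to a non-Gaussian stable law and whose second components have mean zero and finite variance, the two normalized partial sum processes converge jointly, and their limits are independent [14].
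- If adapted integrands and martingale integrators converge jointly in the Skorokhod topology, and the integrators have bounded second moments, then the stochastic integrals converge jointly with them [13, Theorem 2.2].

By the first, $c_n^{-1}\sum_{t\le nu}X_t$ and $(n\mathcal I)^{-1/2}\sum_{t\le nu}\ell_t$ converge to $S_1$ and an independent Brownian motion $\mathbb W$. The series $z(1-z)^{-k}$ acts as lagged $k$-fold summation, so $\sqrt n\,Z_{\lfloor nu\rfloor}$ converges to $h^\top S(u)$. In particular $\max_t|Z_t|=O_P(n^{-1/2})$.

The discrete orthonormal polynomials $o_1,\dots,o_q$ spanning $\mathcal K$, multiplied by $\sqrt n$, converge uniformly to the orthonormal polynomials on $[0,1]$. We have

$$\langle\ell,Z^\perp\rangle=\langle\ell,Z\rangle-\sum_i\langle\ell,o_i\rangle\langle o_i,Z\rangle.$$

The second result, applied jointly to the coordinate directions of $h$, now gives

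$$(\tilde\Delta_n,\tilde J_n)\xrightarrow{d}\Big(\sqrt{\mathcal I}\int_0^1S^\perp d\mathbb W,\ J\Big).$$

By independence, the limit has the law of $(J^{1/2}\mathcal N,J)$. Consequently $Q(-Z^\perp)$ converges in law to a positive variable with mean 1.

*The numerator in (4.4).* For any bounded deterministic sequence of vectors $v\in\mathcal K$,

$$(I+B)^{-1}(X+v)=X+v-Z+\delta,\qquad\delta=(I+B)^{-1}B(Z-v).$$

Here $Z$ and $\delta$ are predictable, $|\delta|=o_P(1)$, and $\max|v_t|=O(n^{-1/2})$. Stopping the martingale shows that $\langle\ell,\delta\rangle=o_P(1)$. By Lemma 4.1,

$$F_h(v)=Q(v-Z)+o_P(1).\tag{4.5}$$

Since the sequence was arbitrary, the convergence in probability is uniform over $|v|\le\rho$ for each $\rho$.

The function $v\mapsto Q(v-Z)$ is Gaussian, with fixed covariance, and its center and height are $O_P(1)$. By Fubini's theorem and bounded convergence,

$$\int_{|v|\le\rho}\big(Q(v-Z)-F_h(v)\big)^+dv=o_P(1).$$

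Letting $\rho$ increase, we obtain

$$\int_{\mathcal K}F_h(v)\,dv\ \ge\ \int_{\mathcal K}Q(v-Z)\,dv-o_P(1)=Q(-Z^\perp)D_n-o_P(1).\tag{4.6}$$

Here $D_n=\int_{\mathcal K}Q(v)\,dv$ is $O_P(1)$ and is at least $(2\pi/\mathcal I)^{q/2}$.

*The denominator in (4.4).* We have $EF_0(v)=1$. Along bounded sequences $v$, every limit law of $F_0(v)$ has mean 1, by (4.5) and the central limit theorem. These variables are therefore uniformly integrable, and (4.5) gives

$$\int_{|v|\le\rho}F_0(v)\,dv\le D_n+o_P(1).$$

To control the rest of the integral, draw $v^*$, given $X$, from the density on $\mathcal K$ proportional to $F_0$. This resamples $X$ within its coset of $\mathcal K$, so $X+v^*$ has the law of $X$.

Let $X'$ be a copy of $X$ independent of $(X,v^*)$. Both $X-X'$ and $X+v^*-X'$ are vectors of independent symmetrized innovations, and their difference lies in $\mathcal K$. Lemma 2.4(ii) shows that $|v^*|=O_P(1)$. Thus the expected fraction of $\int F_0$ coming from $|v|>\rho$ tends to 0 as $\rho\to\infty$, uniformly in $n$. It follows that

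$$\int_{\mathcal K}F_0(v)\,dv\le D_n+o_P(1).\tag{4.7}$$

*Conclusion.* By (4.6) and (4.7), $\mathcal L_n\ge Q(-Z^\perp)-o_P(1)$. Since $E\mathcal L_n=1$ and the limit of $Q(-Z^\perp)$ has mean 1, Fatou's lemma gives

$$E\min(\mathcal L_n,Q(-Z^\perp))\to1.$$

Hence $E(\mathcal L_n-Q(-Z^\perp))^+\to0$. This proves (4.3) with $\tilde\Delta_n$ and $\tilde J_n$.

Finally, the coefficients of the quadratic in (4.3) are fixed linear combinations of its values at the points $\pm e_k$ and $e_k+e_l$. Define $\Delta_n$ and $J_n$ by the same combinations of the log likelihood ratios. They are functions of the observations, and they differ from $\tilde\Delta_n$ and $\tilde J_n$ by $o_P(1)$. Q.E.D.

**Remark 4.1.** Theorem 4.1 is local asymptotic mixed normality, so the convolution and minimax theorems of Jeganathan [10] apply. Put $\hat h_n=J_n^{-1}\Delta_n$, which is defined with probability tending to 1. By Le Cam's third lemma, $J_n^{1/2}(\hat h_n-h)$ is asymptotically standard normal under $P^n_{a[h]}$ for every $h$. In particular, under the hypothesis $a=(1-z)^q$, the statistic $\Delta_n^\top J_n^{-1}\Delta_n$ is asymptotically chi-square with $q$ degrees of freedom. The limit law of $\hat h_n$ has no atom, in contrast to those of the Gaussian likelihood estimators in [5, 6].
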